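\documentclass{amsart}
\usepackage{amssymb,geometry}
\usepackage{mathptmx}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pr}{pr}

\title{Constructing charts from noisy samples using counting and convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Regression methods for manifold reconstruction need local coordinates that can be computed from noisy data. The main theorem of Dunson and Wu states that the leading eigenvectors of a local covariance matrix supply such coordinates, and it bounds the size of their domain. The original proof passes through bias and variance expansions of the matrix, eigenvector perturbation theory, and a theorem on the topology of small patches of a manifold. This article gives a short proof that uses none of these. The probabilistic part counts the samples in $d+1$ sets, where $d$ is the dimension of the manifold. The geometric part deduces from Federer's inequality that the coordinate domain is convex. We recover the theorem with the same ranges of noise, sample size and scale, the same probability, and the same bound on the domain.
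\end{abstract}

\maketitle

{\it Keywords:} Convexity; Local covariance matrix; Manifold reconstruction; Principal components; Reach

\section{Introduction}

A manifold observed with noise can be estimated one patch at a time, provided that each patch is the graph of a function over a known plane. Dunson and Wu \cite{DW} take the plane spanned by the leading eigenvectors of a local covariance matrix and fit the function by a Gaussian process. Their main result, \cite[Theorem 3.3]{DW}, justifies this choice: with high probability, projection onto the plane maps the patch diffeomorphically onto a topological ball that contains a large round ball. Our aim is a simple proof of that result.

A circle illustrates the idea. Suppose the bandwidth is $\epsilon$ and the noise has size at most $\epsilon^\beta$, with $\beta>1$. The neighbors of a sample lie in a strip whose length is of order $\epsilon$ and whose width is of order $\epsilon^2+\epsilon^\beta$. If a fixed fraction of them lie well away from the middle, the best fitting line can tilt by at most a constant times the ratio of width to length. This ratio is of order $\epsilon^\gamma$, where $\gamma=\min(\beta-1,1)$. The tilt multiplies projected lengths by its cosine, $1-O(\epsilon^{2\gamma})$, which is the accuracy that the theorem asks for.

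Our contributions are: (1) a reduction of the analysis of the local covariance matrix to $d+1$ binomial counts that do not involve the noise; and (2) a supporting hyperplane argument showing that the projected patch is convex, which settles its topology. Apart from textbook linear algebra and geometry, we quote only Federer's inequality and the Chernoff bound for a binomial variable. No result of \cite{DW} is used.

We first describe work related to (1). Expansions of local covariance matrices without noise appear in \cite{SW,WW}. In \cite{DW} they are extended to Gaussian noise and combined with Bernstein's inequality and the Davis--Kahan theorem. For bounded noise, \cite{AL18} estimates tangent spaces through the blocks of the covariance matrix, and \cite{LON} does so through the Wasserstein distance. The closest work is that of Aamari and Levrard \cite[Theorem 2]{AL19}, who treat local polynomial fits with bounded normal noise and a bandwidth of order $(\log n/n)^{1/d}$. The first order rate that we use is known from \cite{AL18,AL19}, and the idea of comparing the residuals of the fitted and tangent planes is taken from \cite{AL19}. That paper needs a uniform lower bound on empirical norms of polynomials, obtained by empirical process methods. The $d+1$ counts replace this step.

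Related to (2), projections onto tangent spaces and the variation of these spaces are studied in \cite{NSW,BLW,Divol,LW}, and graphs over estimated planes are used in \cite{AS}. Our injectivity argument is a version for tilted planes of the one in \cite[Lemma 2.2]{Divol}. Lemma \ref{lem:tangent} is known with better constants \cite{BLW,LW}; we include the short proof of a weak form. The fact that a small patch is a topological ball is imported in \cite{DW} from \cite[Proposition 1]{BLW}. Here it follows from convexity.

We know of no other written proof of the theorem than the one in \cite{DW}. One could be assembled by adapting the tangent space estimates above and adding separate results on the injectivity, topology, volume and geodesic diameter of a patch. In our proof, one elementary proposition provides all four. Table \ref{tab} lists the notation.

\begin{table}[h!]
\caption{Notation.}\label{tab}
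\begin{tabular}{|l|l|}
\hline Symbol & Meaning\\ \hline\hline
$M$, $T_p$ & A $d$-dimensional submanifold of $\mathbb{R}^D$ and its linear tangent space at $p$\\
$\tau$, $K$ & The reach of $M$ and the largest norm of its second fundamental form\\
$P_m$, $P_M$ & The infimum and supremum of the sampling density\\
$x_i$, $\eta_i$, $y_i$ & Clean sample, noise and observation\\
$W_k$, $\mathcal{P}_{y_k}$ & The fitted plane and the coordinate map at $y_k$\\
$\Pi_V$ & Orthogonal projection onto a subspace $V$\\
$B_r(y)$ & The open Euclidean ball of radius $r$ about $y$\\
$|\cdot|$, $\|\cdot\|$ & Euclidean norm and operator norm\\
\hline
\end{tabular}
\end{table}

\section{Local coordinates via principal components}

\subsection{Setup of the problem}
We work in the model of \cite{DW}, identifying the manifold with its isometric image in $\mathbb{R}^D$. The density is assumed smooth there, but we will not need this.

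\begin{assumption}\label{model}
Let $M\subset\mathbb{R}^D$ be a smooth, compact, connected submanifold without boundary, of dimension $1\le d<D$. For $n\geq2$, let $x_1,\ldots,x_n$ have density $P$ on $M$, where $0<P_m\le P\le P_M<\infty$, and let $\eta_1,\ldots,\eta_n$ have law $\mathcal{N}(0,\sigma^2I_{D\times D})$. These $2n$ variables are independent, and we observe $y_i=x_i+\eta_i$.
\end{assumption}

\subsection{Local covariance matrix}
For a bandwidth $\epsilon>0$, put
\[
\mathcal{I}_k=\{i\ne k: |y_i-y_k|\le\epsilon\},\qquad
C_{n,\epsilon}(y_k)=\frac1n\sum_{i\in\mathcal{I}_k}(y_i-y_k)(y_i-y_k)^\top .
\]
Let the columns of $U_k\in\mathbb{R}^{D\times d}$ be orthonormal eigenvectors for the $d$ largest eigenvalues, with ties broken arbitrarily, and let $W_k$ be their span. The proposed coordinates are
\[
\mathcal{P}_{y_k}(y)=U_k^\top(y-y_k)\in\mathbb{R}^d .
\]
Thus $\mathcal{P}_{y_k}$ is the map $y\mapsto\Pi_{W_k}(y-y_k)$ followed by a linear isometry from $W_k$ to $\mathbb{R}^d$.

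\section{Theoretical analysis}

\subsection{Geometric preliminaries}
The largest principal angle between $d$-dimensional subspaces $V$ and $W$ is the number $\angle(V,W)\in[0,\pi/2]$ given by the equivalent formulas
\begin{equation}\label{angle}
\sin\angle(V,W)=\|\Pi_V-\Pi_W\|=\max_{v\in V,\,|v|=1}\dist(v,W)=\max_{w\perp W,\,|w|=1}|\Pi_Vw| .
\end{equation}
The reach $\tau>0$ is the supremum of the radii $r$ for which the nearest point projection onto $M$ is single valued on the $r$-neighborhood of $M$. We use it only through Federer's inequality \cite[Theorem 4.18]{Federer}:
\begin{equation}\label{federer}
\dist(q-p,T_p)\le\frac{|q-p|^2}{2\tau}\qquad(p,q\in M).
\end{equation}
The acceleration $g''$ of a unit speed geodesic $g$ is normal to $M$ and equals the second fundamental form evaluated at $(g',g')$. Let $K$ be the supremum of $|g''|$ over all such geodesics. Then
\begin{equation}\label{taylor}
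|g(t)-g(0)-tg'(0)|\le Kt^2/2,\qquad K\le1/\tau .
\end{equation}
The first bound is Taylor's formula. The second is \eqref{federer} with $p=g(0)$, $q=g(t)$ and $t\to0$.

The next proposition contains the geometry that we need. It is proved in Appendix \ref{app:chart}.

\begin{proposition}\label{prop:chart}
Let $x\in M$, $y\in\mathbb{R}^D$ and $|y-x|\le s<r/3\le\tau/16$. Let $W$ be a $d$-dimensional subspace such that $\theta=\angle(T_x,W)$ satisfies $\sin\theta\le1/20$. Put $f(q)=\Pi_W(q-y)$. Then:

(1) $f$ is a diffeomorphism from $M\cap B_r(y)$ onto an open set $O\subset W$, with a $6$-Lipschitz inverse.

(2) $O$ is convex.

(3) With balls taken in $W$, we have $0\in B_R(f(x))\subset O\subset B_r(0)$, where
\[
R=(r-s)\cos(\theta+\phi),\qquad \phi=\arcsin\frac{r+s}{2\tau}.
\]
\end{proposition}

\subsection{The fitted plane under bounded noise}
The following bound verifies the hypothesis on $W$. Its proof is in Appendix \ref{app:plane}.

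\begin{proposition}\label{prop:plane}
Under Assumption \ref{model}, let $0<\epsilon\le\tau/16$ and $0\le s\le\epsilon/4$. There are constants $c,\Lambda>0$ depending only on $d,P_m,P_M$, and an event determined by $x_1,\ldots,x_n$ with probability at least $1-2(d+1)n\exp(-cn\epsilon^d)$, on which the following holds. If $\max_i|\eta_i|\le s$, then
\[
\sin\angle(T_{x_k},W_k)\le\Lambda\Big(\frac{s}{\epsilon}+36K\epsilon\Big)\qquad(k=1,\ldots,n).
\]
\end{proposition}

\subsection{Charts from noisy samples}
We now state \cite[Theorem 3.3]{DW}, with convexity added to its conclusions. Appendix \ref{app:main} deduces it from the two propositions.

\begin{theorem}\label{main}
Under Assumption \ref{model}, let $\beta>1$ and $\gamma=\min(\beta-1,1)$. There are positive constants $\Omega=\Omega(d,P_m,P_M,K)$ and $\epsilon_0=\epsilon_0(\beta,d,D,P_m,P_M,K)$ with the following property. Suppose that
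\[
0<\epsilon\le\min\Big(\epsilon_0,\frac{\tau}{16}\Big),\qquad
\epsilon^{-d-2\gamma}\le\frac{n}{\log n},\qquad
\sigma\le\frac{\epsilon^\beta}{\sqrt{12\log(2n)}} .
\]
Then, with probability greater than $1-n^{-2}$, the statements below hold simultaneously for all $k$ and all $\delta$ with $\epsilon^\beta<\delta<\tau/16$.

(1) Every $i$ with $y_i\in B_\delta(y_k)$ satisfies $x_i\in B_{3\delta}(y_k)$.

(2) $\mathcal{P}_{y_k}$ maps $M\cap B_{3\delta}(y_k)$ diffeomorphically onto an open convex set $O_k\subset\mathbb{R}^d$, which is homeomorphic to the open unit ball.

(3) For $u_{k,0}=\mathcal{P}_{y_k}(x_k)$, we have $0\in B_{R_k}(u_{k,0})\subset O_k\subset B_{3\delta}(0)$ with a radius
\[
R_k\ge\big(\sqrt{A^2-A^2B}-\sqrt{B-A^2B}\big)(3\delta-\epsilon^\beta),
\quad\text{where}\quad A=1-\Omega\epsilon^{2\gamma},\quad B=\frac{8\delta+2\epsilon^\beta}{\tau}.
\]
\end{theorem}

We compare the statement with the original in three respects.

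\textbf{The constants and the noise.} Since $P_M$ is at most the $C^2$ norm of $P$, the constants $\Omega$ and $\epsilon_0$ depend only on quantities allowed in \cite{DW}. They do not involve derivatives of $P$ or of the second fundamental form, and $\Omega$ does not involve $D$. The further hypothesis $\sigma\le\epsilon^\beta/\sqrt{-4(d+5)\log\epsilon}$ of \cite{DW} is not needed.

\textbf{The exponent $2\gamma$.} In \cite{DW}, an error of size $\rho$ in the eigenvectors is converted into a lower bound $1-O(\rho)$ on a cosine. Reaching $A$ then requires $\rho=O(\epsilon^{2\gamma})$, which is the role of the expansions in \cite[Theorems 3.1 and 3.2]{DW}. We use $\cos\theta\ge1-\sin^2\theta$ instead, so an angle of order $\epsilon^\gamma$ is enough. We neither use nor reprove those two auxiliary theorems.

\textbf{The condition $\epsilon\le\tau/16$.} This is part of the meaning of ``$\epsilon$ small enough'' in \cite{DW}. The reach is not listed among the dependencies in the statement there, but the proof begins by taking $\epsilon<\tau/16$. The condition is automatic when $\epsilon\le\delta$, as in their algorithm.

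Some dependence on the reach is unavoidable, because of near crossings like those in \cite[Theorem 1]{AL19}. Lift one branch of a planar figure eight so that, near the origin of $\mathbb{R}^3$, the curve consists of the lines $\{(u,0,0)\}$ and $\{(0,u,t)\}$. For small $t$ the reach is $t/2$, while the curvature and its derivative stay bounded. Let the density be constant on each of these two pieces and twice as large on the second. Fix a small $\epsilon$ and take $\sigma=0$, $\beta=2$, $t=64\epsilon^2$ and $\delta=3\epsilon^2/2$. As $n\to\infty$, the line $W_k$ at the sample nearest the origin tends to the direction of the second piece. The patch lies in the first piece, so the length of $O_k$ tends to zero and (3) fails.

\section{Discussion}
Normality of the noise is used only to bound $\max_i|\eta_i|$. The conclusions of Theorem \ref{main} therefore hold for arbitrary errors of norm at most $\epsilon^\beta$, even errors chosen after seeing the clean samples. An extension to bounded noise was anticipated in the last appendix of \cite{DW}.

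Convexity may also be useful for interpolation, since every average of points of $O_k$ is again a valid coordinate. Our method does not detect the cancellations behind the finer eigenvector estimate of \cite[Theorem 3.2]{DW}. That estimate remains relevant when the tangent space itself is the object of interest.

\appendix

\section{Proof of Proposition \ref{prop:chart}}\label{app:chart}

\subsection{A preliminary lemma}
\begin{lemma}\label{lem:tangent}
For $x,p\in M$, we have $\|\Pi_{T_x}-\Pi_{T_p}\|\le3|p-x|/\tau$.
\end{lemma}

\begin{proof}
Let $t=|p-x|>0$. For a unit vector $v\in T_x$, let $g$ be the geodesic with $g(0)=x$ and $g'(0)=v$. Then $|g(t)-p|\le2t$ and
\[
tv=\{g(t)-p\}-(x-p)-\{g(t)-x-tv\}.
\]
Applying \eqref{federer} to the first two terms and \eqref{taylor} to the third gives $t\dist(v,T_p)\le(4t^2+t^2+t^2)/(2\tau)$. Now use \eqref{angle}.
\end{proof}

\subsection{Proof of the proposition}
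Let $Q=M\cap B_r(y)$. Every $p$ in the closure of $Q$ has $|p-x|\le r+s\le\tau/4$. Hence, by Lemma \ref{lem:tangent},
\begin{equation}\label{tilt}
\|\Pi_W-\Pi_{T_p}\|\le\frac1{20}+\frac34=\frac45 .
\end{equation}

\emph{Part (1).} For $p,q\in Q$ we have $|q-p|\le2r\le3\tau/8$, so \eqref{federer} gives $\dist(q-p,T_p)\le\frac3{16}|q-p|$. With \eqref{tilt}, this yields
\[
|f(q)-f(p)|\ge|\Pi_{T_p}(q-p)|-\tfrac45|q-p|
\ge\Big\{\sqrt{1-(\tfrac3{16})^2}-\tfrac45\Big\}|q-p|\ge\tfrac16|q-p| .
\]
Thus $f$ is injective on $Q$. Its differential $\Pi_W:T_p\to W$ is invertible by \eqref{tilt}, so $f$ is a diffeomorphism onto an open set $O$. By compactness, each point of $\partial O$ is the image of a point $p$ in the closure of $Q$, and $p\notin Q$ because $O$ is open. Therefore
\begin{equation}\label{boundary}
\text{each point of $\partial O$ equals $f(p)$ for some $p$ in the closure of $Q$ with $|p-y|=r$.}
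\end{equation}

\emph{Part (2).} Let $p$ be as in \eqref{boundary}. By \eqref{tilt}, the operator $L=\Pi_W+(I-\Pi_{T_p})$ satisfies $\|L-I\|\le4/5$, so $\|L^{-1}\|\le5$. Applying the two summands of $L$ to $L^{-1}(p-y)$ gives a decomposition
\[
p-y=w+\nu,\qquad w\in W,\quad \nu\perp T_p,\quad |\nu|\le5r<\tau .
\]
For $q\in Q$, inequality \eqref{federer} implies $2|\langle\nu,q-p\rangle|\le|q-p|^2$. Consequently
\[
0>|q-y|^2-|p-y|^2=2\langle w,q-p\rangle+2\langle\nu,q-p\rangle+|q-p|^2\ge2\langle w,f(q)-f(p)\rangle .
\]
So for each point of $\partial O$ there is an affine function that vanishes there and is negative on $O$. A segment with both endpoints in $O$ therefore cannot meet $\partial O$, and must lie in $O$.

\emph{Part (3).} The inclusion $O\subset B_r(0)$ is clear. For $p$ as in \eqref{boundary}, we have $r-s\le|p-x|\le r+s$. By \eqref{federer}, the vector $p-x$ makes an angle at most $\phi$ with a nonzero vector of $T_x$, which in turn makes an angle at most $\theta$ with a nonzero vector of $W$. Both $\theta$ and $\phi$ are less than $\pi/6$, so
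\[
|f(p)-f(x)|=|\Pi_W(p-x)|\ge(r-s)\cos(\theta+\phi)=R>\frac{r-s}2>s\ge|f(x)| .
\]
The ball $B_R(f(x))$ thus contains $0$ and misses $\partial O$. Its center lies in $O$, hence so does the whole ball. \qed

\section{Proof of Proposition \ref{prop:plane}}\label{app:plane}

\subsection{Counting the samples}
Fix $k$ and condition on $x_k=x$. Write $T=T_x$ and $u(q)=\Pi_T(q-x)$. Choose an orthonormal basis $e_1,\ldots,e_d$ of $T$, let $a=\epsilon/(8\sqrt d)$, and define
\[
S_0=M\cap B_{2\epsilon}(x),\qquad
S_j=\{q\in M\cap B_{\epsilon/2}(x): |u(q)-\tfrac\epsilon4e_j|<a\}\quad(j=1,\ldots,d).
\]
We apply Proposition \ref{prop:chart} with $y=x$, $s=0$ and $W=T$. For $r=\epsilon/2$ it gives $R>3\epsilon/8\ge\epsilon/4+a$. Hence the $1$-Lipschitz map $u$ sends each of $S_1,\ldots,S_d$ onto a full ball of radius $a$. For $r=2\epsilon$ it shows that $S_0$ is a $6$-Lipschitz image of a subset of a ball of radius $2\epsilon$ in $T$. If $\omega_d$ is the volume of the unit ball of $\mathbb{R}^d$, it follows that
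\[
P_m\omega_da^d\le\int_{S_j}P\le P_M\omega_d(12\epsilon)^d\qquad(j=0,\ldots,d).
\]

The number $N_j$ of indices $i\ne k$ with $x_i\in S_j$ is binomial. For a binomial variable $N$ with mean $\mu$, the Chernoff bound \cite[Corollary 4.6]{MU} states that $\pr(|N-\mu|\ge\mu/2)\le2e^{-\mu/12}$. Put
\[
c=\frac{P_m\omega_d}{24(8\sqrt d)^d},\qquad \kappa=\frac{P_m}{3P_M(96\sqrt d)^d}.
\]
Since $n-1\ge n/2$, outside an event of probability at most $2(d+1)\exp(-cn\epsilon^d)$ each $N_j$ lies between $1/2$ and $3/2$ times its mean, and so
\begin{equation}\label{counts}
N_j\ge\kappa N_0>0\qquad(j=1,\ldots,d).
\end{equation}
A union bound over $k$ gives the event in the proposition. The rest of the proof is deterministic.

\subsection{Bounding the angle}
Assume \eqref{counts} and $\max_i|\eta_i|\le s\le\epsilon/4$. For $i\ne k$, the triangle inequality gives
\[
x_i\in S_1\cup\cdots\cup S_d\ \Longrightarrow\ i\in\mathcal{I}_k\ \Longrightarrow\ x_i\in S_0 .
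\]
For $i\in\mathcal{I}_k$, put $z_i=y_i-y_k$ and $u_i=u(x_i)$. The segment from $0$ to $u_i$ lies in the convex set $u(S_0)$, so it lifts to a path in $M$ from $x$ to $x_i$ of length at most $12\epsilon$. Applying \eqref{taylor} to a shortest geodesic from $x$ to $x_i$, we get $\dist(x_i-x,T)\le72K\epsilon^2$. Hence
\begin{equation}\label{strip}
|z_i-u_i|\le h:=2s+72K\epsilon^2 .
\end{equation}

Let $w\perp W_k$ be a unit vector, and let $\lambda_{d+1}$ be the $(d+1)$th largest eigenvalue of $C_{n,\epsilon}(y_k)$. All sums below are over $\mathcal{I}_k$. Since $T^\perp$ has dimension $D-d$, the min--max principle and \eqref{strip} give
\[
\sum\langle z_i,w\rangle^2\le n\lambda_{d+1}\le\max_{\nu\perp T,\,|\nu|=1}\sum\langle z_i,\nu\rangle^2\le N_0h^2 .
\]
Let $v=\Pi_Tw$ and choose $j$ with $|\langle e_j,v\rangle|\ge|v|/\sqrt d$. Whenever $x_i\in S_j$,
\[
|\langle u_i,w\rangle|=|\langle u_i,v\rangle|\ge\Big(\frac{\epsilon}{4\sqrt d}-a\Big)|v|=a|v| .
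\]
Combining the last two displays with \eqref{counts} and \eqref{strip}, we obtain
\[
\kappa N_0a^2|v|^2\le\sum\langle u_i,w\rangle^2\le2\sum\langle z_i,w\rangle^2+2N_0h^2\le4N_0h^2 .
\]
By \eqref{angle}, $\sin\angle(T,W_k)\le2h/(a\sqrt\kappa)$. This is the claim with $\Lambda=32\sqrt{d/\kappa}$. \qed

\section{Proof of Theorem \ref{main}}\label{app:main}
Let $s=\epsilon^\beta$ and $\Omega=\Lambda^2(1+36K)^2$. For $\epsilon<1$, the hypothesis on $n$ gives $n\ge(\log2)/\epsilon$. We can therefore choose $\epsilon_0<1$, with the stated dependence, so that
\[
\epsilon^\gamma\le\min\Big(\frac14,\ \frac1{20\sqrt\Omega},\ \frac{\sqrt c}2\Big),\qquad n\ge\max\{3^{D/2},\,4(d+1)\}.
\]
For $\sigma>0$ we have $\mathbb{E}\exp\{|\eta_i|^2/(3\sigma^2)\}=3^{D/2}$ and $s^2/(3\sigma^2)\ge4\log(2n)$. Markov's inequality gives
\[
\pr\big(\max_i|\eta_i|>s\big)\le n\,3^{D/2}(2n)^{-4}\le\frac1{16n^2},
\]
which is trivial for $\sigma=0$. Next, $s/\epsilon\le\epsilon^\gamma\le1/4$ and $cn\epsilon^d\ge c\epsilon^{-2\gamma}\log n\ge4\log n$. So Proposition \ref{prop:plane} applies, and its event fails with probability at most $2(d+1)n^{-3}\le1/(2n^2)$. Write $\theta_k=\angle(T_{x_k},W_k)$. As $\epsilon\le\epsilon^\gamma$, with probability greater than $1-n^{-2}$ we have
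\[
|\eta_k|\le s,\qquad\sin\theta_k\le\sqrt\Omega\,\epsilon^\gamma\le\frac1{20}\qquad(k=1,\ldots,n).
\]

On this event, take any $k$ and any $\delta\in(s,\tau/16)$. Statement (1) follows from $|x_i-y_k|\le s+|y_i-y_k|<2\delta$. Apply Proposition \ref{prop:chart} with $x=x_k$, $y=y_k$, $r=3\delta$ and $W=W_k$. A bounded open convex set containing $0$ is homeomorphic to the open unit ball by radial rescaling, so we obtain (2). We also obtain the inclusions in (3), with
\[
R_k=(3\delta-s)\cos(\theta_k+\phi),\qquad\sin\phi=\frac{3\delta+s}{2\tau}.
\]
Finally, $\cos\theta_k\ge1-\sin^2\theta_k\ge A>0$ and $\sin^2\phi\le\sin\phi\le B<1$. Therefore
\[
\cos(\theta_k+\phi)=\cos\theta_k\cos\phi-\sin\theta_k\sin\phi\ge A\sqrt{1-B}-\sqrt{1-A^2}\sqrt B,
\]
which is the bound in (3). \qed

\end{document}
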